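# The Evaluation Complexity of Convex Pareto Fronts with Lipschitz Hessians in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many function values are needed to approximate, within $\varepsilon$ in objective space, the whole Pareto front of $m$ convex objectives in $n$ variables. The Hessians are Lipschitz continuous, the weighted sums have minimizers in a known ball, and $n$ and $m$ are fixed. Sandwich methods need order $\varepsilon^{-(m-1)/2}$ evaluations, up to logarithms. We prove that this exponent can be lowered in every dimension, without strong convexity, and we determine how much can be gained. For two conflicting objectives in two variables, the optimal exponent is exactly $4/9$. For two objectives in $n$ variables it is $1/2-e^{-n\log n+O(n)}$. The algorithms are deterministic and derivative-free. The lower bounds hold even for randomized methods that receive derivatives of all orders. Constants depend on the dimension, and only evaluations are counted.

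## 1. Introduction

This work concerns the unconstrained problem
$$\min_{x\in\mathbb R^n}F(x),\qquad F=(F_1,\dots,F_m),\quad m\ge2. \tag{1.1}$$
Let $\mathcal S$ be the unit simplex of $\mathbb R^m$ and $B$ the closed unit ball of $\mathbb R^n$. For a known constant $L\ge1$, we use the following assumptions:

- **(A1)** each $F_j$ is convex with an $L$-Lipschitz Hessian, and $|F_j(0)|$, $\|\nabla F_j(0)\|$, $\|\nabla^2F_j(0)\|\le L$;
- **(A2)** for each $\lambda\in\mathcal S$, the function $\langle\lambda,F\rangle$ has a global minimizer in $B$;
- **(A3)** $\max_j\|\nabla F_j(x)\|\ge1/L$ for all $x\in B$.

Assumption (A3) says that the objectives conflict. It holds for some $L$ unless they have a common minimizer.

A point $x$ is Pareto optimal if $F(y)\le F(x)$ implies $F(y)=F(x)$. The values of $F$ at such points form the Pareto front. Gonçalves, Gonçalves and Melo [7] analyze a cubic regularization method that finds one Pareto critical point when the Hessians are Lipschitz continuous, and give a version based on function values alone. Their experiments recover entire fronts from random starts, including that of a convex logistic regression problem. This raises the question of what Lipschitz Hessians are worth when the goal is the front itself.

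The benchmark is $\varepsilon^{-(m-1)/2}$. This is the size of a polyhedral approximation of a curved convex surface [6], and it governs the metric entropy of convex sets [4]. Sandwich and outer approximation methods attain it [1, 14]. Interpolating $F$ on a grid costs $O(\varepsilon^{-n/3})$, which for two objectives is better only if $n=1$. Our main result is the following; approximations of the front are defined in Definition 2.1.

**Theorem 1.1.** *Fix $n$, $m$ and $L$, and let $\varepsilon\to0$.*

*(a) Under (A1) and (A2), a deterministic method computes an $\varepsilon$-approximation of the front from*
$$O\big(\varepsilon^{-(m-1)/2+\delta_n}\big)\ \text{ values of }F,\qquad \delta_n=(6n+8)^{-(n+3)}.$$

*(b) If $n=m=2$ and (A1)–(A3) hold, then $\varepsilon^{-4/9}e^{O(\sqrt{\log(1/\varepsilon)})}$ values suffice.*

*(c) Let $k=\lfloor n/(m-1)\rfloor\ge2$, and let $L$ be large enough in terms of $n$ and $m$. Suppose that a randomized method succeeds with probability above $1/2$ on all $C^\infty$ problems satisfying (A1)–(A3). Then in the worst case it makes*
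$$\Omega\big(\varepsilon^{-(m-1)(1/2-\gamma_k)}\big)\ \text{ evaluations},\qquad \gamma_k=\min\{3^{-k}/2,\ 20^k/k!\},$$
*even if each evaluation returns all derivatives of $F$.*

Let $\alpha_n$ be the infimum of the numbers $\alpha$ such that, for $m=2$ and every $L$, $O(\varepsilon^{-\alpha})$ evaluations suffice under (A1)–(A3). Theorem 1.1 and Stirling's formula give
$$\alpha_2=\frac49,\qquad \frac12-\alpha_n=e^{-n\log n+O(n)}. \tag{1.2}$$
Thus the sandwich exponent is optimal in no fixed dimension, while the possible gain decays factorially.

Earlier complexity bounds for second-order continuation along a solution path [3, 11] assume strong convexity of the weighted problems. The high-order methods of [5] produce sets of approximately stationary points, and the lower bounds of [15] concern a single stationary point. The difficulty without strong convexity is that a front is a projection of a convex set, and projections lose smoothness. Kiselman [9] showed that the planar shadow of a $C^\infty$ convex body in $\mathbb R^3$ has a twice differentiable boundary that need not be $C^2$. We are not aware of an earlier bound like (a) for general $n$, or of a sharp exponent in this setting for $n\ge2$.

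Our lower bounds end with the classical device of hiding bumps [12]. Their simplest form lets each variable oscillate as a function of the preceding one, as in Nesterov's Chebyshev–Rosenbrock functions [8]. We glue convex functions by smooth maxima, as in [2].

Section 2 collects elementary tools. Section 3 presents the methods and proves (a) and (b). Section 4 proves (c), and Section 5 contains closing remarks. Two technical lemmas are proved in the appendices.

## 2. Preliminary material

Except in (1.2), the symbols $O$, $\Omega$, $\asymp$ and the positive constants $c,C$ may depend on $n,m,L$ and on nothing else. We write $\tilde O$ when powers of $\log(1/\varepsilon)$ are omitted.

**Definition 2.1.** Let $v(\lambda)=\min_x\langle\lambda,F(x)\rangle$. An *$\varepsilon$-approximation of the front* is a function $\hat v$ on $\mathcal S$ with $|\hat v-v|\le\varepsilon$.

The closure of $F(\mathbb R^n)+\mathbb R^m_+$ is $\mathcal P=\{z:\langle\lambda,z\rangle\ge v(\lambda)\ \forall\lambda\in\mathcal S\}$. Replacing $v$ by $\hat v$ gives a set between $\mathcal P+\varepsilon\mathbf 1$ and $\mathcal P-\varepsilon\mathbf 1$. Conversely, any such set yields a function $\hat v$. For upper bounds it suffices to reach accuracy $O(\varepsilon)$.

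**Lemma 2.2.** *The minimum of an $O(1)$-Lipschitz convex function on a box of fixed dimension and size can be found within any fixed power of $\varepsilon$ from $\tilde O(1)$ values. The values may have errors bounded by a sufficiently high power of $\varepsilon$.*

*Proof.* In one variable, use ternary search. By convexity, errors of size $e$ raise the minimum over the remaining interval by at most $2e$ per step. Partial minimization preserves convexity, so the search can be nested over the coordinates. ∎

The next lemma is a form of the sandwich estimate [14].

**Lemma 2.3.** *Let $g$ be concave on an interval $J$, with total decrease of slope at most $\eta/|J|$. Then $g$ can be approximated within $O(\varepsilon)$ from $O(1+\sqrt{\eta/\varepsilon})$ values of accuracy $\varepsilon$, without knowing $\eta$.*

*Proof.* Bisect an interval whenever its measured midpoint value exceeds the measured chord by more than $3\varepsilon$. On the final intervals, $g$ is within $10\varepsilon$ of its chord. On a bisected interval of length $h$, the slope decreases by more than $\varepsilon/h$. Hence at most $\min\{2^k,2^{-k}\eta/\varepsilon\}$ intervals are bisected at depth $k$. Sum over $k$. ∎

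Let $\Phi(z)=\mathbb E\max_j(z_j+\xi_j)$, where $\xi$ has a smooth density supported in $[-1,1]^m$. Then $\Phi$ is convex with bounded derivatives, $\nabla\Phi\in\mathcal S$, and $\Phi(z+s\mathbf 1)=\Phi(z)+s$. Denote its conjugate by $\Phi^*$, and put
$$\omega(z)=\inf_x\Phi(F(x)-z).$$

**Lemma 2.4.** *Under (A1) and (A2), this infimum is attained in $B$, and $\omega$ is convex with an $O(1)$-Lipschitz gradient. For some integer $R=O(1)$ and all $\lambda\in\mathcal S$,*
$$v(\lambda)=\Phi^*(\lambda)+\min\{\omega(z)+\langle\lambda,z\rangle:\ z\in[-R,R]^{m-1}\times\{0\}\}. \tag{2.1}$$

*Proof.* Let $\bar x$ minimize $\Phi(F(\cdot)-z)$ over $B$, and let $\lambda=\nabla\Phi(F(\bar x)-z)$. The first-order condition shows that $\bar x$ minimizes $\langle\lambda,F\rangle$ over $B$. By (A2), the common gradient of these two functions vanishes, so $\bar x$ is a global minimizer. The function $\omega$ is convex by joint convexity. It is also an infimum of functions with uniformly bounded Hessians, so its gradient is Lipschitz.

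Fenchel's inequality gives "$\le$" in (2.1). If $\lambda>0$, then $\Phi-\langle\lambda,\cdot\rangle$ is coercive modulo $\mathbf 1$. Thus $\nabla\Phi(z_\lambda)=\lambda$ for some $z_\lambda$ with last coordinate zero, and positivity of $\lambda$ forces $\|z_\lambda\|_\infty\le2$. By compactness, such a point exists for every $\lambda\in\mathcal S$. Let $x_\lambda\in B$ minimize $\langle\lambda,F\rangle$. Equality in (2.1) is attained at $z=F(x_\lambda)-z_\lambda-F_m(x_\lambda)\mathbf 1$. ∎

## 3. Second-order sandwich methods

We first approximate $\omega$ on a unit segment $z+te_1$, $t\in[0,1]$. Write
$$f(t,x)=\Phi(F(x)-z-te_1),\qquad \varphi(t)=\min_xf(t,x),\qquad X=[-1,1]^n.$$
The function $f$ is jointly convex. Its Hessian is bounded and Lipschitz on each fixed bounded neighborhood of $[0,1]\times X$.

For a large integer $Q$, set
$$Q_k=Q^{(6n+8)^k},\qquad N=Q^2Q_{n+1},\qquad \zeta=N^{-3},$$
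$$A(t,x)=\min_{\|d\|\le\sqrt N}\big\langle\nabla^2f(t,x)(1,d),(1,d)\big\rangle.$$
The function $A$ is $O(N)$-Lipschitz. If $x(t)$ minimizes $f(t,\cdot)$, then $\varphi(t+\tau)\le f(t+\tau,x(t)+\tau d)$, with equality at $\tau=0$. Therefore
$$\varphi''(t)\le A(t,x(t))\quad\text{for almost every }t. \tag{3.1}$$
The method estimates this upper bound on a coarse grid and subtracts it before applying the sandwich rule.

**Algorithm 1.**

**Step 0.** Divide $[0,1]$ into intervals $I$ of length $\zeta$, with left endpoints $t_I$. Let $X_\zeta$ be the grid of spacing $\zeta$ in $X$.

**Step 1.** For every $I$ and $x\in X_\zeta$, estimate $\nabla f(t_I,x)$ and $\nabla^2f(t_I,x)$ by finite differences with step $\zeta$. Retain $x$ if the estimate of $\|\nabla_xf(t_I,x)\|$ is at most $C\zeta$.

**Step 2.** Let $x_I$ be a retained point with the largest estimate of $A(t_I,\cdot)$. Let $a_I$ be that estimate plus $CN\zeta$.

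**Step 3.** On each $I$, apply Lemma 2.3 to $\varphi(t)-a_It^2/2$, evaluating $\varphi$ by Lemma 2.2.

**Remark 3.1.** The finite differences have error $O(\zeta)$ by Taylor's theorem; see [7, Section 3.3]. For $C$ large and any $t\in I$, the grid point nearest to a minimizer $x(t)\in B$ is therefore retained. By (3.1), the function in Step 3 is concave. Moreover, for $t\in I$,
$$\|\nabla_xf(t,x_I)\|=O(\zeta),\qquad a_I\le A(t,x_I)+O(N\zeta). \tag{3.2}$$

### 3.1. Evaluation complexity of Algorithm 1

The main point is that (3.1) is nearly an equality on average. This holds even for nearly critical points that are far from any minimizer. We need a combinatorial lemma, proved in Appendix A.

Given real numbers $p_i,A_i$ for $0\le i<N$, put $S(i,j)=N(p_j-p_i)/(j-i)$. Call a pair of distinct indices

- *$\gamma$-admissible* if $S(i,j)\le(A_i+A_j)/2+\gamma$;
- *$\gamma$-tight* if $S(i,j)\ge\max\{A_i,A_j\}-\gamma$.

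**Lemma 3.2.** *Let $0<\gamma\le1$, and let $R,D$ be positive integers with $RD^2\le N$. Let a set $E$ of indices be colored with at most $\gamma D$ colors. Suppose that all pairs in $E$ at distance at most $RD^2$ are $\gamma$-admissible, and that all monochromatic pairs at distance in $[R,RD^2]$ are $\gamma$-tight. Then one can delete $O(\sqrt\gamma N)$ indices from $E$ so that all remaining pairs at distance at most $R$ are $\sqrt\gamma$-tight.*

**Proposition 3.3.** *If $\tilde x:[0,1]\to X$ is a step function with $\|\nabla_xf(t,\tilde x(t))\|=O(\zeta)$, then*
$$\int_0^1\big[A(t,\tilde x(t))-\varphi''(t)\big]\,dt\le O(Q^{-1/4}).$$

*Proof.* Fix $s\in[0,1)$. Put $t_i=(i+s)/N$, $x_i=\tilde x(t_i)$, $f_i=f(t_i,x_i)$ and $p_i=\partial_tf(t_i,x_i)$. By convexity, $f_i\le\varphi(t_i)+O(\zeta)$. Hence
$$\varphi(t_i)+\tau\varphi'(t_i)\le f(t_i+\tau,x_i)\le\varphi(t_i)+p_i\tau+O(\zeta+\tau^2).$$
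Taking $\tau=\pm\sqrt\zeta$ gives
$$p_i=\varphi'(t_i)+O(N^{-3/2}). \tag{3.3}$$

*Spectral gaps.* Let $H=\nabla^2_{xx}f(t_i,x_i)$ and $w=\nabla_x\partial_tf(t_i,x_i)$. For some $k\in\{0,\dots,n\}$, the matrix $H$ has no eigenvalue in $(Q_{k+1}^{-2},Q_k^{-2}]$. Choose one such $k$ and call it the *type* of $i$.

Work in an orthonormal eigenbasis of $H$, with eigenvalues $\nu_l$. Since $\nabla^2f\succeq0$, we have $w_l=0$ when $\nu_l=0$, and $\sum_{\nu_l>0}w_l^2/\nu_l\le\partial_t^2f=O(1)$. Let $d_i$ have coordinates $-w_l/\nu_l$ when $\nu_l>Q_k^{-2}$, and zero otherwise. Then
$$\|d_i\|=O(Q_k),\qquad \|w+Hd_i\|=O(1/Q_{k+1}). \tag{3.4}$$
Put $A_i=\langle\nabla^2f(t_i,x_i)(1,d_i),(1,d_i)\rangle$. For large $Q$ we have $A(t_i,x_i)\le A_i=O(1)$.

*Admissibility.* Let $i\ne j$ have types at most $k$, and suppose that $\tau=t_j-t_i$ satisfies $|\tau|\le Q_k^{-4}$. Put $y=x_i+\tau d_i$. Since $\zeta\le\tau^2/N$, Taylor's theorem and (3.4) give
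$$f(t_j,y)=f_i+p_i\tau+A_i\tau^2/2+O(\tau^2/Q). \tag{3.5}$$
Also $f_j\le f(t_j,y)+O(\zeta)$. Combine these relations and add the same inequality with $i,j$ interchanged. This shows that the pair is $O(1/Q)$-admissible.

*Tightness.* Color the indices of type $k$ with $O(Q_k^{3n+1})$ colors, so that equal colors imply
$$\|x_i-x_j\|\le Q_k^{-3},\qquad |A_i-A_j|\le1/Q.$$
Consider a monochromatic pair with $1/Q_{k+1}\le|\tau|\le Q_k^{-4}$. By (3.4),
$$\|\nabla_xf(t_j,y)\|=O\big(\zeta+|\tau|/Q_{k+1}+Q_k^2\tau^2\big)=O(Q_k^2\tau^2),$$
and $\|x_j-y\|=O(Q_k^{-3})$. Convexity now gives the reverse estimate $f_j\ge f(t_j,y)-O(\tau^2/Q)$. Using (3.5) in both orders, we find that the pair is $O(1/Q)$-tight.

*Conclusion.* Apply Lemma 3.2 to each type $k$, with
$$R=N/Q_{k+1},\qquad D=Q_k^{3n+2},\qquad \gamma=C/Q.$$
Here $RD^2=NQ_k^{-4}$ and $R\ge Q^2$. After $O(Q^{-1/2}N)$ deletions, pairs of equal type at distance at most $Q^2$ are $O(Q^{-1/2})$-tight.

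Color all surviving indices by type. Since $Q^2/N\le Q_n^{-4}$, the lemma applies again, with $R=1$, $D=Q$ and $\gamma=CQ^{-1/2}$. Thus
$$N(p_{i+1}-p_i)\ge A_i-O(Q^{-1/4})$$
for all but $O(Q^{-1/4}N)$ indices. For the others, (3.3) and convexity give $N(p_{i+1}-p_i)\ge-O(N^{-1/2})$. Summing and using (3.3), we obtain
$$\frac1N\sum_iA(t_i,x_i)\le\varphi'(1)-\varphi'(0)+O(Q^{-1/4}).$$
Integrate over $s$. ∎

**Proof of Theorem 1.1(a).** Step 1 uses $O(N^{3(n+1)})$ values. By Lemma 2.3, the Cauchy–Schwarz inequality, (3.2) and Proposition 3.3, Step 3 uses
$$\tilde O\Big(\sum_I\Big[1+\Big(\frac\zeta\varepsilon\int_I(a_I-\varphi'')\Big)^{1/2}\Big]\Big)=\tilde O\big(N^3+Q^{-1/8}\varepsilon^{-1/2}\big)$$
values. Choose $Q$ with $N^{3(n+1)}\asymp\varepsilon^{-1/3}$. Then $Q^{-1/8}\asymp\varepsilon^\delta$, where
$$\delta=\frac1{72(n+1)\,[(6n+8)^{n+1}+2]}>\delta_n.$$
One segment therefore costs $O(\varepsilon^{-1/2+\delta_n})$.

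Run the algorithm along all lines of direction $e_1$ in the box of (2.1) whose other free coordinates lie on a grid of spacing $\asymp\sqrt\varepsilon$. This takes $O(\varepsilon^{-(m-2)/2})$ segments. Since $\nabla\omega$ is Lipschitz, multilinear interpolation recovers $\omega$ within $O(\varepsilon)$ on the box. Formula (2.1) then gives $\hat v$. ∎

### 3.2. The optimal exponent in two variables

Let $n=m=2$, assume (A1)–(A3), and put $r=\varepsilon^{1/3}$.

*Local coordinates.* At any $\bar x\in B$, finite differences identify an objective, say $F_1$, and orthogonal coordinates $(u,y)$ centered at $\bar x$, such that $\partial_uF_1\ge c$ on a square $U\times U$ of side $c$. Take smaller intervals $T$ and $Y$ of fixed length at most one, centered at $F_1(\bar x)$ and $0$. For $(t,y)\in T\times Y$, the equation $F_1(u,y)=t$ has a unique solution $u(t,y)\in U$. These points fill a patch containing a disc of fixed radius about $\bar x$, so $O(1)$ patches cover $B$.

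On a patch, define
$$h(t,y)=F_2(u(t,y),y),\qquad g(t,y)=\min\{F_2(u,y):u\in U,\ F_1(u,y)\le t\},$$
and $\psi(t)=\min_{y\in Y}g(t,y)$. Then $h$ has a bounded and Lipschitz Hessian, and $g$ is jointly convex and Lipschitz. Moreover $\partial_tg=\min\{\partial_th,0\}$, and $g=h$ wherever $\partial_th<0$.

By (A2), $v(\lambda)$ is the minimum over the patches of $\min_t[\lambda_1t+\lambda_2\psi(t)]$, with the indices exchanged where appropriate. It suffices to approximate $\psi$. By bisection and Lemma 2.2, a value of $h$, of $g$, or of a minimum of $g(t,\cdot)$ over an interval costs $\tilde O(1)$.

*Removing small slopes.* Fix a large constant $C_0$. The function $\psi$ is convex and nonincreasing. Scanning a grid of spacing $\sqrt r$, we find a possibly empty interval $T'\subset T$ on which
$$\psi(t-\sqrt r)-\psi(t)>C_0r. \tag{3.6}$$
Its complement consists of at most two intervals of length $O(\sqrt r)$ and one interval on which the slopes of $\psi$ are $O(\sqrt r)$. Lemma 2.3, applied to $-\psi$, treats these at cost $\tilde O(\varepsilon^{-5/12})$, and $5/12<4/9$.

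Let $M=\lceil e^{\sqrt{\log(1/\varepsilon)}}\rceil$, $a_k=|Y|M^{-k}$ and $\eta_k=ra_k^2$. A *task of level $k$* is a rectangle $J\times Y'$ with $|Y'|=a_k$. It asks for $\min_{y\in Y'}g(t,y)$ on $J$, within $O(\varepsilon)$.

**Algorithm 2.** Start with the task $T'\times Y$ of level zero. Process each task $J\times Y'$ of level $k-1$ as follows.

**Step 1.** Split $J$ into pieces of length at most $\eta_k^{1/3}$. Split $Y'$ into $M$ equal cells $[y_i,y_{i+1}]$.

**Step 2.** On each piece, approximate $d_i(t)=g(t,y_{i+1})-g(t,y_i)$ within $C\eta_k$ by a function $\hat d_i$ with $O(1)$ quadratic pieces. Call cell $i$ *falling* if $\hat d_i<-C\eta_k$, *rising* if $\hat d_i>C\eta_k$, and *flat* otherwise. Split the piece into $O(M)$ subintervals with constant labels on their interiors.

**Step 3.** On each subinterval, let $i_-$ be the last falling cell, or the first cell if none falls. Let $i_+$ be the first rising cell, or the last cell if none rises. Discard the cells outside $[i_-,i_+]$. Treat those with $i_-+2\le i\le i_+-2$ by Lemma 2.3, as explained below. The remaining cells, at most four, become tasks of level $k$.

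**Step 4.** If $a_k\le r$, solve the tasks of level $k$ by interpolation instead of subdividing them.

**Proof of Theorem 1.1(b).** For Step 2, interpolate $h(\cdot,y_i)$ by a quadratic $q_i$ at three equally spaced points of the piece. Integrating $\min\{q_i',0\}$ from the value of $g$ at the left endpoint approximates $g(\cdot,y_i)$ within $O(\eta_k)$. The true differences $d_i$ are nondecreasing in $i$. Hence falling cells precede rising cells, and a minimizer lies in a cell that is kept.

Consider a cell with $i_-+2\le i\le i_+-2$, over a subinterval $J'$. Both neighbors are flat, so the slopes of $g(t,\cdot)$ on the cell are $O(\eta_k/a_k)=O(r)$. Thus
$$|g(t,y)-g(t,y_i)|=O(\eta_k),\qquad g(t,y)\le\psi(t)+O(r).$$
If $\partial_th(t,y)\ge0$, then $\partial_tg(t,y)=0$, and so $\psi(t-\sqrt r)\le g(t,y)+O(r)$. This contradicts (3.6) for large $C_0$. Therefore $g=h$ on this rectangle.

The functions $e_y=h(\cdot,y)-q_i$ are now $O(\eta_k)$ on $J'$ and have Lipschitz second derivatives. Since $|J'|^3\le\eta_k$, Taylor's theorem gives
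$$e_y'=O(\eta_k/|J'|),\qquad e_y''=O(\eta_k/|J'|^2).$$
For $t_0\in J'$, the function $\min_ye_y(t)-C\eta_k(t-t_0)^2/|J'|^2$ is concave, with slopes $O(\eta_k/|J'|)$. Lemma 2.3 treats it at cost $\tilde O(1+a_k/r)$.

In Step 4, both sides of the rectangle are at most $r$. Interpolation on a $3\times3$ grid gives $h$ within $O(\varepsilon)$. If $t_0$ is the left endpoint, the required function is the smaller of $\min_yg(t_0,y)$ and $\min_{t_0\le s\le t,\,y}h(s,y)$. This costs $\tilde O(1)$.

It remains to count. The time intervals of the tasks of level $k$ have total length at most $4^k$. Let $n_k$ count the subintervals produced in Step 2 at level $k$, with $n_0=1$. Then
$$n_k\le CM\big(n_{k-1}+4^k\eta_k^{-1/3}\big).$$
Since $Ma_k=a_{k-1}$ and $a_k\eta_k^{-1/3}\le r^{-1/3}$, induction gives $a_kn_k\le C^kMr^{-1/3}$. At every level used, $a_k\ge r/M$. The cost of level $k$ is therefore
$$\tilde O\big(Mn_k(1+a_k/r)\big)=\tilde O\big(C^kM^3r^{-4/3}\big).$$
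There are $O(\sqrt{\log(1/\varepsilon)})$ levels, and $r^{-4/3}=\varepsilon^{-4/9}$. ∎

## 4. Lower bounds

We construct convex problems whose Pareto set sweeps many times across one coordinate. Each sweep offers places to hide information.

**Definition 4.1.** Let $k\ge2$. A *winding of order $\rho$ in $\mathbb R^k$* is a family of $C^\infty$ functions $G(t,w,y)$, $y\in\mathbb R^{k-2}$, one for every large $\Lambda$. Each comes with an integer $N\asymp\Lambda^\rho$ and a number $\delta\asymp1/N$ such that:

- **(W1)** $\nabla^2G\succeq c\,\delta^2\,\mathbb 1_{\{|w|\le2\}}\,e_we_w^\top-Ce_te_t^\top$;
- **(W2)** the derivatives of orders $1,2,3$ are $O(\Lambda)$, and $\partial_tG=O(1)$;
- **(W3)** there are $N$ intervals $[s_i,s_i+\delta]\subset[0,1]$, with $3\delta$-separated left endpoints, such that for every $i$ and $w\in[0,1]$ we have $\nabla G(s_i+\delta w,w,y)=0$ for some $y=O(1)$.

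**Proposition 4.2.** *Suppose that a winding of order $\rho>0$ exists in $\mathbb R^k$ and that $n\ge(m-1)k$. Then the conclusion of Theorem 1.1(c) holds with $1/(12\rho+6)$ in place of $\gamma_k$.*

*Proof.* Put $d=m-1$, $r=\delta^2/\Lambda$ and $g=(G-G(0)+Kt^2)/\Lambda$, with $K$ a large constant. Then $g$ is convex with bounded third derivatives. For $|w|\le2$,
$$\nabla^2g\succeq cr\,(e_te_t^\top+e_we_w^\top).$$
Choose a point from (W3) for each $i$ and each $w\in3r\mathbb Z\cap[0,1]$. At these points, $\nabla g=(2Kt/\Lambda)e_t$.

Split $x\in\mathbb R^n$ into blocks $x^j=(t^j,w^j,y^j)\in\mathbb R^k$, $j\le d$, and remaining coordinates. A *site* has a chosen point in every block and zero remaining coordinates. There are $\asymp(N/r)^d$ sites. Let $\pi$ be the projection onto all coordinates $t^j,w^j$. The projections of the sites are $3r$-separated.

Let $\chi$ be smooth and supported in the unit ball, with $\chi(0)=1$ and $\nabla\chi(0)=0$. Let $\beta$ be a fixed smooth convex function that vanishes near all sites and equals $\|x\|^2$ minus a constant outside a ball. Assign a bit $b_s$ to each site $s$, and set
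$$f(x)=\sum_{j\le d}g(x^j)+\beta(x)-c'r^3\sum_sb_s\,\chi\Big(\frac{\pi(x-s)}r\Big),$$
$$F_j=f-t^j\quad(j\le d),\qquad F_m=f.$$
For small $c'$, the function $f$ is convex with bounded third derivatives. All weighted sums have minimizers in a ball of radius $O(1)$, and $\|\nabla F_1-\nabla F_m\|=1$. After a fixed rescaling of $x$, (A1)–(A3) hold for all large $L$.

Given a site $s$, put $\lambda_j=2Kt^j(s)/\Lambda$ for $j\le d$ and $\lambda_m=1-\sum_{j\le d}\lambda_j$. For large $\Lambda$, this vector lies in $\mathcal S$. The site is a critical point of $\langle\lambda,F\rangle$, whatever the bits are. Thus $v(\lambda)$ is a known number minus $c'r^3b_s$.

Choose $\Lambda$ so that $3\varepsilon\le c'r^3=O(\varepsilon)$. An $\varepsilon$-approximation then determines every bit. Each evaluation depends on at most one bit. If the bits are independent and fair, a method making fewer evaluations than there are sites succeeds with probability at most $1/2$. Finally, $r\asymp\Lambda^{-(2\rho+1)}$, so
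$$N/r\asymp\Lambda^{3\rho+1}\asymp\varepsilon^{-1/2+1/(12\rho+6)}.\qquad∎$$

Put $\ell(w)=\sqrt{1+w^2}$. Let $\sigma$ be smooth and $3$-periodic, with $\sigma(s)=s$ on $[0,1]$. Then
$$G(t,w)=\delta^2\,\ell\big(w-\sigma(t/\delta)\big),\qquad \delta=1/\Lambda, \tag{4.1}$$
is a winding of order $1$ in $\mathbb R^2$. Indeed,
$$\nabla^2G=\ell''\,(\delta e_w-\sigma'e_t)(\delta e_w-\sigma'e_t)^\top-\ell'\sigma''e_te_t^\top$$
gives (W1), (W2) is immediate, and (W3) holds with $s_i\in3\delta\mathbb Z$. This already proves the lower bound $\Omega(\varepsilon^{-4/9})$.

Nesting (4.1) triples the order with each new variable. Factorial growth comes from a winding whose auxiliary variables can be used again. It is constructed in Appendix B.

**Lemma 4.3.** *Fix $l\ge1$. For every large integer $M$ that is an $l$th power, there is a $C^\infty$ function $H(t,z,y)$ on $\mathbb R^{2l+3}$ satisfying (W1)–(W3), with $z$ in place of $w$, $\Lambda=M^9$, $N=M^l$ and $\delta\asymp M^{-l}$. Moreover, there are points $y_i=O(1)$ and a number $b\asymp M^{-2}$ such that*
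$$\nabla H(s_i+\delta z,z,y)=0\quad\text{whenever }z\in[0,1],\ \|y-y_i\|\le b. \tag{4.2}$$

**Lemma 4.4.** *A winding of order $\rho$ in $\mathbb R^{k-1}$ yields one of order $3\rho+1$ in $\mathbb R^k$. If $l\ge1$ and $k\ge2l+4$, it also yields one of order $(l\rho+2l+2)/9$.*

*Proof.* Let $G'$ be the given winding, with parameters $\Lambda',N',\delta'$. Both constructions have the form
$$G(t,w,z,y)=H(t,z,y)+c'\delta^2\Delta^2\,G'\Big(\sigma_\Delta(z),\,w,\,\frac{y-\bar y(t)}{b'}\Big).$$
Here $\delta$ is the interval length of $H$. The function $\sigma_\Delta$ is $\sigma(z/\Delta)$ times a fixed cutoff that equals one on $[0,1]$ and vanishes for $|z|\ge2$. The two choices are:

1. $H(t,z)$ is (4.1), $\Delta=b'=1$, $\bar y=0$ and $\Lambda'=\Lambda^3$.
2. $H$ comes from Lemma 4.3, with $M^9\asymp\Lambda$, and does not depend on surplus coordinates of $y$. Take $\Delta=\delta b$ and $\Lambda'=1/\delta$, and let $b'$ be a small constant multiple of $b$. The smooth curve $\bar y$ equals $y_i$ on $[s_i,s_i+\delta]$, and its $j$th derivative is $O(\delta^{-j})$.

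By the chain rule, the Hessian of the second term of $G$ is bounded below by
$$c'\delta^2\Big[c(\Delta\delta')^2\,\mathbb 1_{\{|w|\le2\}}e_we_w^\top-C\,\mathbb 1_{\{|z|\le2\}}e_ze_z^\top-C\Delta^2\Lambda'\frac{\|\bar y''\|}{b'}e_te_t^\top\Big].$$
For small $c'$, the negative term in $z$ is absorbed by (W1) for $H$. The term in $t$ is zero in case 1 and $O(\delta b)$ in case 2. Thus (W1) holds with the new length $\delta\Delta\delta'$.

The inner map has derivatives $O(\Delta^{-j})$ of order $j$. The second term therefore has derivatives $O(\delta^2\Lambda'/\Delta)$ of orders $1,2,3$. This is $O(\Lambda)$ in case 1 and $O(M^2)$ in case 2. Its $t$-derivative is zero in case 1 and $O(\delta\Delta)$ in case 2. This proves (W2).

Both terms have zero gradient when
$$z=\Delta(3j+s'_{i'}+\delta'w),\qquad t=s_i+\delta z,\qquad y=\bar y(t)+b'y',$$
where $j\ge0$, $(3j+1)\Delta\le1$, and $y'$ is supplied by (W3) for $G'$. In case 2 we use (4.2). This gives (W3) with $\asymp1/(\delta\Delta\delta')$ intervals. Their number is $\asymp\Lambda^{3\rho+1}$ in case 1 and $\asymp M^{l\rho+2l+2}$ in case 2. ∎

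**Proof of Theorem 1.1(c).** Start with $\rho_2=1$. In each dimension take the better available construction, with $l=\lfloor(k-4)/2\rfloor$. The resulting orders satisfy $2\rho_k+1\ge3^{k-1}$ and
$$\rho_k\ge\max\{3,(k-5)/18\}\,\rho_{k-1}\ge\frac k{20}\,\rho_{k-1}.$$
Hence $\rho_k\ge k!/20^k$, so $1/(12\rho_k+6)\le\gamma_k$. Apply Proposition 4.2. ∎

## 5. Conclusion

For one nonconvex objective, Lipschitz Hessians improve the complexity of finding a critical point by an amount independent of the dimension [13], and the same holds for one Pareto critical point [7]. Convex fronts behave differently. The sandwich exponent can be improved in every fixed dimension, but for two objectives the gain falls from $1/18$ in the plane to $e^{-n\log n+O(n)}$ in $n$ variables. Function values suffice for these gains, and neither exact derivatives nor randomization changes (1.2).

The bounds are asymptotic in $\varepsilon$, and no practical efficiency is claimed for Algorithm 1. The exact value of $\alpha_n$ for $n\ge3$ remains open, as does the sharp decay of the gain for $m\ge3$.

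## Appendix A. Proof of Lemma 3.2

We use the fact that a finite family of intervals has a subfamily with the same union in which no point is covered more than twice.

*Step 1: the numbers $A_i$ are locally almost constant.* Divide the indices into blocks of $RD^2$ consecutive integers, the last possibly shorter. For each block and color, let $a,b$ be the first and last indices of that color. Delete the indices of that color and block within distance $RD$ of $a$ or $b$. This removes $O(\gamma N)$ indices. Call the remaining set $E_1$.

Let $i\in E_1$, with associated $a,b$, and put $A^*=\max\{A_a,A_b\}$. The pair $(a,i)$ is tight and admissible, so $A_i\le A^*+4\gamma$. If $j\in E$ and $|j-i|\le RD$, then $a<j<b$. The number $S(a,b)$ is a convex combination of $S(a,j)$ and $S(j,b)$, so
$$A^*-\gamma\le S(a,b)\le(A^*+A_j)/2+\gamma.$$
Thus $A_j\ge A_i-8\gamma$. By symmetry, $|A_i-A_j|\le8\gamma$ whenever $i,j\in E_1$ and $|i-j|\le RD$.

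*Step 2: passing to short distances.* Now use blocks of $RD$ integers, and consider only the indices of $E_1$ in one block. Let $\bar A$ be the largest $A_i$ there, and put $q_i=(\bar A+\gamma)i-Np_i$. By admissibility, $q_i$ is nondecreasing. By tightness and Step 1,
$$q_j-q_i\le10\gamma(j-i)\quad\text{for monochromatic pairs with }j-i\ge R. \tag{A.1}$$

For each color, form the interval between its first and last index. Delete all indices within distance $R$ of an endpoint of any such interval. This removes $O(\gamma RD)$ indices. From the intervals of length at least $R$, select a subfamily with the same union and overlap at most two. It covers the survivors and has total length at most $2RD$.

Within a selected interval $J$, call $[i,j]$ *steep* if $i,j\in E_1$ and $q_j-q_i>\sqrt\gamma(j-i)$. By (A.1) and the covering fact, the steep intervals have a union of length at most $20\sqrt\gamma|J|$. Delete all indices in these unions. This removes $O(\sqrt\gamma RD)$ indices per block.

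Two survivors $i,j$ at distance at most $R$ lie in a common selected interval, and $[i,j]$ is not steep. Hence
$$S(i,j)\ge\bar A+\gamma-\sqrt\gamma\ge\max\{A_i,A_j\}-\sqrt\gamma.\qquad∎$$

## Appendix B. Proof of Lemma 4.3

Constants here depend only on $l$. Fix a smooth convex function $\Theta$ equal to $\max\{s,0\}$ for $|s|\ge1$, and put
$$\operatorname{smax}_\eta(p,q)=q+\eta\,\Theta((p-q)/\eta).$$
This operation preserves convexity and commutes with adding the same function to both arguments. It equals the maximum when $|p-q|\ge\eta$.

For $a=(a_0,a')\in\mathbb R\times\mathbb R^l$, define
$$\mathcal D=\{a:\|a'\|^2\le a_0\},\qquad \mathcal D_\kappa=\mathcal D\cap\{a_0\le\kappa\},$$
$$T_{p,\beta}\,a=\Big(\frac{a_0-2\langle p,a'\rangle+\|p\|^2}{\beta^2},\ \frac{a'-p}\beta\Big).$$
These affine maps preserve $\mathcal D$. They are closed under composition, and their scales $\beta$ multiply. The *cap* $T_{p,\beta}^{-1}\mathcal D_1$ lies in $\{\|a'-p\|\le\beta\}\cap\mathcal D_{(\|p\|+\beta)^2}$. We use disjoint caps to record which time interval is current.

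### B.1. The induction statement

For $j=0,\dots,l$, we construct a smooth function $H_j(t,a,z_0,\dots,z_j)$ on $\mathbb R\times\Omega_j$, where $\Omega_j=\mathcal D_1\times[-1,1]^{j+1}$. It comes with a number $\delta_j\asymp M^{-j}$ and $M^j$ *nodes*.

Each node has a time $s\in[0,1-\delta_j]$ and a map $T$ of scale $\asymp M^{-j/l}$. The times are $\delta_j$-separated and the caps are disjoint. The local coordinates of a node are $z_j$ and
$$\tau=(t-s)/\delta_j,\qquad \alpha=Ta,\qquad u_i=(z_i-\text{const})\,\delta_i/\delta_{i+1}\quad(i<j).$$
Its *zone* is $\{\alpha\in\mathcal D_\kappa,\ \|u\|\le\kappa,\ |z_j|\le\kappa\}\subset\Omega_j$. We require:

**(i)** $H_j+Ct^2-c_j\delta_j^2z_j^2$ is convex.

**(ii)** For $|t|\le2$, both $H_j$ and $\partial_tH_j$ are $O(1)$, and derivatives of order $i\le3$ are $O(M^{3i})$.

**(iii)** On each zone, for all $t$,
$$H_j=\text{const}+\delta_j^2\big[A(\alpha)(\tau-z_j)^2+R(\alpha,u,z_j)\big].$$
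The function $A(\alpha)(\tau-z_j)^2+C\tau^2-c_jz_j^2$ is convex there. The function $R$ vanishes at the origin and is positive elsewhere on the zone. The positive numbers $\kappa,c_j$ and the smooth functions $A,R$ depend only on $j$ and $l$.

For $j=0$, take one node, $\delta_0=\kappa=1$, $c_0=1/2$ and $H_0=(t-z_0)^2+a_0+z_0^2$.

*Filling a zone.* Choose $\eta>0$ such that $R>4\eta$ on the outer boundary of the zone, that is, where $\alpha_0$, $\|u\|$ or $|z_j|$ equals $\kappa$. Choose $\kappa'\le\kappa/3$ such that $R<\eta$ on the *inner zone*, defined with $\kappa'$ in place of $\kappa$.

Suppose that $W(\alpha,u,z_j)$ is smooth, $|W|\le\eta/2$, and $W+c_jz_j^2/2$ is convex. Replace $R$ by $\operatorname{smax}_{\eta/2}(R,2\eta+W)$. Nothing changes near the outer boundary, and on the inner zone $R$ becomes $2\eta+W$. Property (i) persists with $c_j/2$. Indeed, on the zone the function in question is the smooth maximum of two functions that are convex by (i) and (iii).

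### B.2. Creating the children of a node

Let $e=c/M$ and $\beta=cM^{-1/l}$, with $c$ small. List the points $p_1,\dots,p_M$ of the grid $3\beta\{1,\dots,M^{1/l}\}^l$ so that consecutive points are neighbors. Put
$$\alpha^i=T_{p_i,\beta}\,\alpha,\qquad v_i=(z_j-ie)/e.$$
The $i$th child has time $s+ie\delta_j$, map $T_{p_i,\beta}T$ and $\delta_{j+1}=e\delta_j$. For small $c$, the new times are $\delta_{j+1}$-separated and lie in $[0,1-\delta_{j+1}]$. The new caps are disjoint, and the sets
$$\{\alpha^i\in\mathcal D_1,\ |v_i|\le1/8,\ \|u\|\le\kappa'\} \tag{B.1}$$
lie in the inner zone of the parent.

Fix a smooth function $\phi$ with $\phi(v)=v^2$ for $|v|\le1/4$ and $\phi(v)=-v^2$ for $|v|\ge1/2$. Define
$$W^0(\alpha,z_j)=e^2\max_i\big[\alpha^i_0/40+\phi(v_i)\big].$$
This function is $O(1)$ on bounded sets, and $W^0+Cz_j^2$ is convex.

If $\|(\alpha^i)'\|\le2$ and $|v_i|\le1/4$, the maximum is attained at $i$. To see this, let $q=|i'-i|\ge1$. Since $\|p_{i'}-p_i\|\le3\beta q$,
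$$\alpha_0^{i'}-\alpha_0^i\le12q+9q^2\le21q^2,\qquad \phi(v_{i'})\le-9q^2/16,$$
and $21/40<9/16$.

Convolve $W^0$ with an even smooth probability density supported in the ball of radius $e/8$. Add $e^2\|u\|^2$ and multiply by a small constant $c'$. Fill every zone with the resulting function $W$, whose derivatives of order $i$ are $O(M^i)$.

The convolution changes a quadratic polynomial only by a constant. Now write $\tau,\alpha,v$ for the coordinates of a child. On (B.1), the filled function equals
$$\text{const}+\delta_{j+1}^2\big[\tilde A(\alpha)(\tau-v)^2+c'(\alpha_0/40+v^2+\|u\|^2)\big], \tag{B.2}$$
where $\tilde A=A\circ T_{p_i,\beta}^{-1}$. The function $\tilde A$ and its derivatives are bounded uniformly in $i$ and $M$.

### B.3. Passing the time dependence to a new variable

Write $z=z_{j+1}$. Let $g$ be smooth, concave and nondecreasing on $(0,\infty)$, equal to $\sqrt\theta$ for $\theta\le1/4$ and constant for $\theta\ge1$. Let $\chi$ be smooth, equal to one on $(-\infty,2]$ and zero on $[3,\infty)$. For small constants $c''$ and $\mu$, chosen in this order, put
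$$\theta=\mu+2\alpha_0-\|\alpha'\|^2,\qquad P=(\tau-z)^2+v^2+z^2,$$
$$E=c''\Big(\frac1{g(\theta)}-\frac1{g(1)}\Big)P-\chi(\theta/\mu)\,\tilde A(\alpha)(\tau-v)^2.$$
On $\mathcal D$ we have $\theta\ge\mu+\alpha_0$. Thus $E$ is smooth and vanishes outside the child's cap.

We claim that $E+c''P/g(1)$ is convex for $\alpha\in\mathcal D$ and all $\xi=(\tau,v,z)$. The function $P/g(\theta)$ is convex because $g(\theta)$ is positive and concave in $\alpha$. This settles the region $\theta\ge3\mu$.

For $\theta\le3\mu$, substitute $\tilde\alpha=T_{0,\sqrt\mu}\,\alpha$ and $\tilde\theta=\theta/\mu=1+2\tilde\alpha_0-\|\tilde\alpha'\|^2$. The function becomes
$$c''\mu^{-1/2}P\,\tilde\theta^{-1/2}-\chi(\tilde\theta)\,\tilde A\,(\tau-v)^2. \tag{B.3}$$
In linear coordinates with $P=\|\xi\|^2$, the second differential of $P\tilde\theta^{-1/2}$ is
$$\frac{2\|d\xi\|^2}{\tilde\theta^{1/2}}-\frac{2\langle\xi,d\xi\rangle\,d\tilde\theta}{\tilde\theta^{3/2}}+\frac{3\|\xi\|^2(d\tilde\theta)^2}{4\tilde\theta^{5/2}}+\frac{\|\xi\|^2\|d\tilde\alpha'\|^2}{\tilde\theta^{3/2}}.$$
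It is uniformly positive definite on the compact set $\|\xi\|=1$, $\tilde\alpha\in\mathcal D$, $\tilde\theta\le3$. There the second term of (B.3) has a Hessian bounded independently of $\mu$, $i$ and $M$. So the Hessian of (B.3) is positive definite there for small $\mu$. Homogeneity in $\xi$ proves the claim.

Define $H_{j+1}$ as the filled function plus
$$\delta_{j+1}^2\Big(z^2+\sum_{\text{children}}E\Big).$$
The caps are disjoint, and $2\tau^2+v^2+3z^2-P$ is convex. Choose $3c''/g(1)\le\min\{c_j,1\}/2$. The claim then gives (i) for any $c_{j+1}\le1/2$.

Where $\theta\le2\mu$, the term with $\tilde A$ in (B.2) is cancelled exactly. We obtain the formula in (iii), with $(u,v)$ as the new $u$ and
$$\kappa_{\rm new}=\min\{\mu/2,\kappa',1/8\},\qquad A_{\rm new}=c''\big(\theta^{-1/2}-1/g(1)\big),$$
$$R_{\rm new}=A_{\rm new}(v^2+z^2)+z^2+c'(\alpha_0/40+v^2+\|u\|^2).$$
The function $x^2(\theta^{-1/2}-K)$ is convex in $(x,\theta)$ where $\theta^{-1/2}\ge3K$, and it is nonincreasing in $\theta$. Hence $(A_{\rm new}-c'')(\tau-z)^2$ is convex on the new zone if $\mu$ is small. Since
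$$(\tau-z)^2+\tau^2-z^2/2=2(\tau-z/2)^2,$$
property (iii) holds with $c_{j+1}=\min\{c'',1\}/2$.

For (ii), note that the maps to the local coordinates $\alpha,u$ have linear parts of norm $O(M^2)$. The filling is bounded and independent of $t$, and its local derivatives of order $i$ are $O(M^i)$. Also, $\delta_{j+1}^2E$ is a quadratic form in the bounded quantities $\delta_{j+1}\xi$, with coefficients that are bounded together with their derivatives in $\alpha$. These facts give (ii) and complete the induction.

### B.4. Completion of the proof

Fill the zones of $H_l$ with $W=0$. On each inner zone, the function is now a constant plus $\delta_l^2A(\alpha)(\tau-z_l)^2$. Its gradient vanishes when $\tau=z_l$.

Put $y=(a,z_0,\dots,z_{l-1})$. Each inner zone contains the product of $\{|z_l|\le\kappa'\}$ with a ball in $y$ of radius $2b\asymp M^{-2}$. Let $y_i$ be the center of this ball.

To extend the function, take the signed distance to $\partial\Omega_l$, negative inside. It is convex and $1$-Lipschitz. Let $d$ be its mollification at radius $b/10$, and put
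$$V=K(1+2d/b)+\delta_l^2\,\ell(z_l).$$
Let $K$ be a large constant and $|t|\le2$. Then $V\ge H_l+1$ near $\partial\Omega_l$. Also $V\le H_l-1$ near the sets $\{\|y-y_i\|\le b,\ |z_l|\le\kappa'\}$. Use $\operatorname{smax}_1(H_l,V)$ inside $\Omega_l$ and $V$ outside.

By (i), the Hessian of this extension is at least $c\delta_l^2\ell''(z_l)e_{z_l}e_{z_l}^\top-Ce_te_t^\top$. By (ii), its derivatives of orders $1,2,3$ are $O(M^9)$, and its $t$-derivative is $O(1)$.

Replace $t$ by a fixed smooth compactly supported function with values in $[-2,2]$ that is the identity on $[0,1]$. Since the $t$-derivative is bounded, this changes only the constants. Finally, set $z=z_l/\kappa'$ and $\delta=\kappa'\delta_l$. The resulting function $H$ satisfies (W1)–(W3) and (4.2). ∎
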